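# Learning from Corrections in the Manhattan Distance Takes Superlinearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a hidden point in $d$ dimensions from a teacher who answers every proposal with a point closer to the target by a factor $1-\gamma$. This is also the information that cutting methods use to compute fixed points of contractions. In the Euclidean and maximum norms, $O(d\log\frac{d}{\varepsilon\gamma})$ proposals locate the target within distance $\varepsilon$. In the $\ell_1$ norm, the centerpoint method of Haslebacher, Lill, Schnider and Weber (2025) uses a further factor of $d$, which raises the question of whether better proposals can restore a near-linear bound. We prove that they cannot. For $e^{-d}\le\gamma\le d^{-16}$, every randomized learner needs $\Omega\big(d^{4/3}\log(1/\gamma)/\log^{7/3}d\big)$ proposals, even to reach constant average error per coordinate. The bound extends to exact learning on an integer grid, and to deterministic fixed-point computation for continuous maps that contract towards their fixed point. It does not cover maps promised to contract every pair of points, and the optimal exponent between $4/3$ and $2$ remains open.

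## 1 Introduction

In interactive learning, a system proposes a model and a user responds with a correction [1, 2, 3, 4]. The user may be unable to describe the ideal ranking, schedule or parameter vector, but can often improve the one on display. A basic formalization has a hidden target $x\in\mathbb R^d$. The learner proposes $\theta$, and the teacher returns a point $y$ that is closer to $x$. When the costs of errors add up across coordinates, the natural distance is the Manhattan distance $\|\cdot\|_1$.

The same interaction occurs in fixed-point computation. If $f$ is a contraction with fixed point $x$, then $f(\theta)$ is a correction of $\theta$. A *cutting method* discards every candidate that is at least as close to $\theta$ as to $f(\theta)$, and then queries a central point of what remains. Cutting methods give query bounds polynomial in $d$ and logarithmic in the accuracy for the $\ell_2$ norm [5], the $\ell_\infty$ norm [6], and all $\ell_p$ norms [7]. The $\ell_1$ case is of particular interest. Monotone maps that conserve mass are nonexpansive in $\ell_1$ [8], and the reachability problem ARRIVAL reduces to an $\ell_1$ contraction [9].

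The known bounds depend differently on the dimension. In $\ell_2$ and $\ell_\infty$, some proposal always discards a constant fraction of the remaining volume, so $\tilde O(d)$ proposals suffice. In $\ell_1$, the centerpoint theorem of [7] guarantees a fraction $1/(d+1)$, which gives $\tilde O(d^2)$ proposals. It is natural to ask whether $\tilde O(d)$ proposals suffice in $\ell_1$ too.

There are reasons to expect a positive answer. If the teacher changes one coordinate at a time, the problem is just $d$ binary searches. Moreover, a distribution without a deep center does not by itself give a lower bound. Such distributions exist in Euclidean space as well, where the learner avoids them by working with a convex body. A lower bound has to keep *every* proposal uninformative throughout the interaction.

We construct a teacher that does this. The target consists of blocks. Each block has one hidden sign, and each coordinate has an independent hidden magnitude. The signs are slightly biased towards $+1$. If a proposal overshoots too rarely, the teacher can safely say "move up". If it overshoots too often, the teacher can safely say "move down". Neither reply requires looking at the target. In the narrow range between these cases, the teacher moves one coordinate of a block up by a large step and many others down by small steps. For this it only needs to check that the one coordinate has not overshot, and the outcome of that check is almost certain in advance.

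The paper makes three contributions.

**A superlinear lower bound.** Every randomized learner needs $\tilde\Omega(d^{4/3}\log(1/\gamma))$ proposals in $\ell_1$ (Theorem 3.4). This answers the question above in the negative and separates $\ell_1$ polynomially from $\ell_2$ and $\ell_\infty$. We know of no earlier lower bound for this problem whose dependence on $d$ exceeds $d$ by a polynomial factor.

**A limit on cutting methods.** The same bound holds for deterministic algorithms that seek a fixed point of a continuous map contracting towards that point (Corollary 3.5). No rule for selecting query points can therefore give a cutting method a near-linear guarantee that rests on its cuts alone.

**The cost of long corrections.** On the grid $\{-N,\dots,N\}^d$, corrections of unit length allow exact learning with $O(d\log N)$ proposals [2]. We show that permitting corrections of length $R\le d^{2/3}$ raises the worst-case cost by a factor $\tilde\Omega(\sqrt R)$, already for $N$ polynomial in $d$ (Theorem 4.1).

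## 2 Problem Formulation

Fix a dimension $d$, a norm $\|\cdot\|_p$ and a parameter $\gamma\in(0,1/2]$. A target $x\in[-1,1]^d$ is known to the teacher and hidden from the learner. In round $t$, the learner proposes $\theta_t\in\mathbb R^d$ and the teacher replies with $y_t\in\mathbb R^d$.

**Definition 1 (Legal Reply).** A reply is *legal* if
$$\|y_t-x\|_p\le(1-\gamma)\|\theta_t-x\|_p .$$

A teacher must always reply legally. As with equivalence queries, its reply may depend on the target and on all proposals so far. The learner may be randomized and has unlimited computation.

**Definition 2 (Query Complexity).** $Q_p(d,\gamma,\varepsilon)$ is the least $T$ for which some learner uses at most $T$ rounds and, for every target and teacher, outputs $\hat x$ with $\|\hat x-x\|_p\le\varepsilon$ with probability at least $1/2$.

All logarithms are natural, and $\operatorname{sgn}$ acts coordinatewise. In the lower bounds, $d$ is assumed to exceed an absolute constant.

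### 2.1 Cutting Methods and Improving Directions

We first record the known upper bounds in this model. Appendix B includes their short derivation.

**Proposition 2.1 (Adapted from [6, 7, 10]).** For $0<\varepsilon\le1$,
$$Q_2(d,\gamma,\varepsilon),\ Q_\infty(d,\gamma,\varepsilon)=O\Big(d\log\frac d{\varepsilon\gamma}\Big),\qquad Q_1(d,\gamma,\varepsilon)=O\Big(d^2\log\frac d{\varepsilon\gamma}\Big).$$

In $\ell_1$, the effect of a short step depends only on which side of the target each coordinate lies. If $\eta>0$ and $\eta|g_j|\le|x_j-\theta_j|$ for every $j$, then
$$\|\theta+\eta g-x\|_1=\|\theta-x\|_1-\eta\,\langle g,\operatorname{sgn}(x-\theta)\rangle .\tag{1}$$
Our teacher therefore looks for directions of the following kind.

**Definition 3 (Improving Direction).** A vector $g\in\mathbb Z^d$ is *$\rho$-improving* for $x$ at $\theta$ if

(i) $\langle g,\operatorname{sgn}(x-\theta)\rangle\ge1$, and

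(ii) $|x_j-\theta_j|\ge\rho$ whenever $g_j\ne0$.

## 3 A Slow Teacher for the Manhattan Distance

The construction has two free parameters, an integer $k$ and a real number $\Lambda$, with
$$6\le k\le k_{\max}:=\Big\lfloor\Big(\frac d{400\log d}\Big)^{1/3}\Big\rfloor,\qquad 1\le\Lambda\le d .$$
From these we set
$$D=\lfloor d/k\rfloor,\qquad \beta=1/k,\qquad n=\lceil32k^2\log d\rceil,\qquad r=\lceil208\log d\rceil,$$
$$w=\tfrac12e^{-\Lambda},\qquad \rho=wd^{-5},\qquad T=\Big\lfloor\frac{kd\Lambda}{320\,r\log d}\Big\rfloor .$$
These choices satisfy
$$kD\ge d/2,\qquad D/4\ge n\ge r,\qquad T\le d^3.\tag{2}$$
For the middle inequality, note that $D\ge d/(2k)\ge200k^2\log d$.

**The random target.** Divide the first $kD$ coordinates into $D$ blocks of size $k$. Draw the following variables independently:

- for each block $c$, a sign $s_c\in\{-1,+1\}$ with $\mathbb P(s_c=+1)=(1+\beta)/2$;
- for each coordinate $j\le kD$, a magnitude $u_j$ uniform on $[1/2,1]$.

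Set $x_j=s_cu_j$ for $j$ in block $c$, and $x_j=0$ for $j>kD$.

**The teacher's state.** The teacher maintains an interval $I_j$ containing $u_j$, initially $[1/2,1]$. Coordinate $j$ is *fresh* if $|I_j|\ge w$, and *stale* otherwise. A block is *live* if at least $k/2$ of its coordinates are fresh.

Given a proposal $\theta$, we say that coordinate $j$ *overshoots* if $u_j<\theta_j$, and we put
$$z_j=\frac{|I_j\cap(-\infty,\theta_j)|}{|I_j|}.$$

**Definition 4 (Block Types).** A live block is *low* if it has a fresh coordinate with $z_j\le\beta/4$. It is *high* if it is not low and has a fresh coordinate with $z_j\ge2\beta$. Otherwise it is *balanced*, and all its fresh coordinates satisfy $\beta/4<z_j<2\beta$.

Algorithm 1 turns a proposal into a direction. All unspecified selections use the smallest available indices.

---

**Algorithm 1: Selecting a direction for the proposal $\theta$**

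Compute the block types from the current intervals and set $g=0$. Execute the first applicable case, then return $g$.

1. **At least $n$ low blocks.** Select $n$ of them. In each, select one fresh coordinate $j$ with $z_j\le\beta/4$ and set $g_j=+1$.
2. **At least $n$ high blocks.** Select $n$ of them. In each, select one fresh coordinate $j$ with $z_j\ge2\beta$ and set $g_j=-1$.
3. **At least $r$ balanced blocks.** Select $r$ of them. In each:
   - call one fresh coordinate $i$ the *center* and the other fresh coordinates the *witnesses*;
   - test whether $u_i<\theta_i$, split $I_i$ at $\theta_i$, and keep the part containing $u_i$;
   - if the center does not overshoot, set $g_j=-1$ on every witness and set $g_i$ to the number of witnesses.
4. **Otherwise,** give up and leave $g=0$.

---

Every returned direction satisfies
$$\|g\|_\infty\le k,\qquad \|g\|_1\le\max\{n,2kr\}\le70k^2\log d.\tag{3}$$
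The algorithm never reads a sign $s_c$. It accesses the magnitudes only through the tests in Case 3.

### 3.1 Query Lower Bound

We analyze an *ideal interaction* of $T$ rounds. In each round the learner submits $\theta_t$ to Algorithm 1. It observes the direction $g_t$ and all test outcomes, whether or not $g_t$ is improving. Let $\mathcal F_t$ be generated by the learner's random seed and its observations through round $t$.

The first lemma says that the directions are almost always improving. In Cases 1 and 2, this follows from concentration across blocks. In Case 3, a block with sign $-1$ contributes zero to the inner product in (1). A block with sign $+1$ whose center does not overshoot contributes twice its number of overshooting witnesses. One such witness in any of these blocks is enough.

**Lemma 3.1 (Validity).** Conditional on any history $\mathcal F_{t-1}$ at which Algorithm 1 does not give up, $g_t$ is $\rho$-improving with probability at least $1-3d^{-4}$.

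The second lemma controls the supply of fresh coordinates. A tested center overshoots with probability below $2/k$. Each test therefore reduces the logarithm of an interval length by only $O(k^{-1}\log d)$ in expectation. This is the source of the factor $k$ in $T$.

**Lemma 3.2 (Slow Depletion).** With probability at least $9/10$, Algorithm 1 does not give up in any of the $T$ rounds.

Since the whole interaction is independent of the signs, the learner ends up far from the target.

**Proposition 3.3.** For every learner in the ideal interaction, the following hold together with probability at least $4/5$:

(i) each of $g_1,\dots,g_T$ is $\rho$-improving for $x$ at the corresponding proposal;

(ii) the learner's output satisfies $\|\hat x-x\|_1\ge d/16$.

A teacher that takes a short step along $g_t$ now gives our main result.

**Theorem 3.4 (Query Lower Bound).** There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $e^{-d}\le\gamma\le d^{-16}$,
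$$Q_1\big(d,\gamma,d/20\big)\ \ge\ c\,\frac{d^{4/3}\log(1/\gamma)}{\log^{7/3}d}.$$

Against a deterministic algorithm, the replies can be extended to a single continuous map. Call $f:[-1,1]^d\to[-1,1]^d$ a *$\gamma$-quasi-contraction* if there is a point $x$ in the cube with $\|f(\theta)-x\|_1\le(1-\gamma)\|\theta-x\|_1$ for all $\theta$.

**Corollary 3.5 (Fixed Points).** Let $d$ and $\gamma$ be as in Theorem 3.4. Suppose a deterministic algorithm finds, for every continuous $\gamma$-quasi-contraction $f$, a point $\theta$ with $\|f(\theta)-\theta\|_1\le\gamma d/20$. Then it makes $\Omega\big(d^{4/3}\log(1/\gamma)/\log^{7/3}d\big)$ evaluations of $f$ in the worst case.

## 4 Exact Learning on the Grid

The lower bound does not depend on real-valued feedback. Suppose the target, proposals and replies all lie in $\{-N,\dots,N\}^d$. The interaction ends when the learner proposes the target. To any other proposal $v$, the teacher returns a point $y$ that is strictly closer to the target in $\ell_1$ and satisfies $\|y-v\|_1\le R$. For $R=1$, this is binary search in the grid graph [2].

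**Theorem 4.1 (Bounded Corrections).**

(a) For all $d,N,R\ge1$, a deterministic learner finds the target with at most $(R+1)\,d\log(2N+1)+1$ proposals.

(b) Let $d$ be sufficiently large, $d^{12}\le N\le e^d$ and $R\ge2520\log d$. Every learner that finds the target with probability at least $1/2$ needs
$$\Omega\left(\min\left\{\Big(\frac R{\log d}\Big)^{1/2},\ \Big(\frac d{\log d}\Big)^{1/3}\right\}\frac{d\log N}{\log^2d}\right)$$
proposals in the worst case.

**Query Comparison.** Table 1 compares the bounds at $\gamma=d^{-16}$, $\varepsilon=1$ and $N=d^{12}$.

| Feedback | Upper bound | Lower bound proved here |
|---|---|---|
| Closer point in $\ell_2$ | $O(d\log d)$, via [10] | – |
| Closer point in $\ell_\infty$ | $O(d\log d)$, via [6] | – |
| Closer point in $\ell_1$ | $O(d^2\log d)$, via [7] | $\Omega\big((d/\log d)^{4/3}\big)$ |
| Grid correction of length $1$ | $O(d\log d)$ [2] | – |
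| Grid correction of length $R$, with $2520\log d\le R\le d^{2/3}$ | $O(Rd\log d)$ | $\tilde\Omega(\sqrt R\,d)$ |

*Table 1: Number of proposals needed to learn from corrections.*

**Remarks on Scope.**

⋄ **Global contractions.** Our hard maps contract towards the target, but they need not contract every pair of points. A near-linear algorithm for global $\ell_1$ contractions is therefore not excluded. Corollary 3.5 shows that a deterministic one must use more than the inequalities between its queries and the fixed point.

⋄ **Memory of the teacher.** The bound for randomized learners uses a teacher that remembers earlier proposals. For a fixed map, we prove the bound only against deterministic algorithms.

⋄ **Size of $\gamma$.** A learner that simply proposes the last reply finishes in $O(\gamma^{-1}\log(d/\varepsilon))$ rounds. A polynomial lower bound thus requires polynomially small $\gamma$. We have not optimized the exponent $16$.

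## 5 Conclusion and Future Work

Learning from closer points has near-linear query complexity in $\ell_2$ and $\ell_\infty$, but not in $\ell_1$. The obstruction applies to randomized learners, to constant average accuracy (Theorem 3.4), and to exact learning on grids of polynomial side length (Theorem 4.1). Two quantitative gaps remain. The exponent of $d$ lies between $4/3$ and $2$, and the price of corrections of length $R$ lies between roughly $\sqrt R$ and $R$. It also remains open whether contraction between all pairs of points can be exploited to beat the bound of Corollary 3.5.

## Appendix A: Related Work

**Interactive learning.** Emamjomeh-Zadeh, Kempe and Singhal [2] find a target vertex of an undirected graph with logarithmically many queries when each reply is an edge on a shortest path. This underlies the learning framework of [3], and Theorem 4.1(a) is a direct extension of their median argument. Deligkas, Mertzios and Spirakis [11] study replies along approximately shortest paths in general graphs. Our grid replies can move some coordinates away from the target, provided that the total distance falls. Coactive learning [4] also uses improved proposals as feedback, with a linear utility and a regret objective. In the many-to-many matching model of [12], a counterexample compares one item with an unnamed member of a set. Case 3 of our teacher similarly leaves its witness unnamed.

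**Fixed-point complexity.** The closest works are [6] and [7], which introduced the balanced points and $\ell_p$ centerpoints used in Proposition 2.1. The recent paper [13] proves oracle lower bounds for globally nonexpansive and weakly contractive $\ell_p$ maps, a more restrictive kind of promise than ours. Lower bounds for Tarski fixed points, such as [14], concern order-preserving maps and impose no metric condition.

**Lower-bound techniques.** Giving counterexamples that eliminate few candidates goes back to Angluin's approximate fingerprints [15]. Bounding the information that an oracle releases about a random instance is also established; see [16]. Lemma 3.2 is an elementary argument of that type. The new ingredient is the target distribution, together with directions that are improving in $\ell_1$ while releasing only $\tilde O(d^{-1/3})$ bits per round.

## Appendix B: Proofs of Upper Bounds

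**Proof of Proposition 2.1.** Write $\|\cdot\|$ for the relevant norm. The learner stops and outputs $\theta_t$ when $\|y_t-\theta_t\|\le\gamma\varepsilon$. This output is correct, because
$$\gamma\|\theta_t-x\|\le\|\theta_t-x\|-\|y_t-x\|\le\|y_t-\theta_t\|.$$
Until it stops, the learner maintains
$$S_0=[-1,1]^d,\qquad S_t=\{x'\in S_{t-1}:\|y_t-x'\|<\|\theta_t-x'\|\}.$$

In a round without stopping, $\gamma\varepsilon<\|y_t-\theta_t\|\le2\|\theta_t-x\|$. The reply therefore reduces the distance to $x$ by more than $\gamma^2\varepsilon/2$. Every point of the cube within $\gamma^2\varepsilon/4$ of $x$ survives, so $S_t$ contains a cube of side $a=\gamma^2\varepsilon/(4d)$. If each proposal discards at least a fraction $q$ of the volume, there are at most $q^{-1}d\log(2/a)$ such rounds. It remains to bound $q$. Let $\mu$ be uniform on $S_{t-1}$.

*The $\ell_2$ norm.* The set $S_{t-1}$ is convex. Propose its centroid. All survivors satisfy $\langle y_t-\theta_t,x'-\theta_t\rangle>0$. By Grünbaum's theorem [10], each closed halfspace through the centroid of a convex body contains at least a $1/e$ fraction of its volume. Hence $q\ge1/e$.

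*The $\ell_\infty$ norm.* Propose a minimizer $\theta$ of $F(\theta)=\mathbb E_\mu\|X-\theta\|_\infty$. The pyramids
$$P_j^\pm=\{x':\pm(x'_j-\theta_j)=\|x'-\theta\|_\infty\}$$
partition space up to a null set. The function $F$ is differentiable, with $\partial_jF=\mu(P_j^-)-\mu(P_j^+)$, so opposite pyramids have equal mass. If the reply has $y_j\le\theta_j$, it discards $P_j^+$. If $y_j\ge\theta_j$, it discards $P_j^-$. Hence $q\ge1/2$.

*The $\ell_1$ norm.* We use the following consequence of the centerpoint theorem of [7]. For every absolutely continuous probability measure $\mu$ on $\mathbb R^d$ with bounded support, there is a point $\theta$ such that
$$\mu\{x':\|\theta-x'\|_1\le\|y-x'\|_1\}\ge\frac1{d+1}\qquad\text{for all }y.$$
Proposing this point gives $q\ge1/(d+1)$. ∎

**Proof of Theorem 4.1(a).** Let $S$ be the set of grid points consistent with all replies. Propose a coordinatewise median $v$ of $S$, chosen on the grid. It minimizes $\sum_{x'\in S}\|v-x'\|_1$.

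For a reply $y$, the integers $h(x')=\|v-x'\|_1-\|y-x'\|_1$ therefore have a nonpositive sum over $S$. Every survivor has $h\ge1$, and every point has $h\ge-R$. So at most a fraction $R/(R+1)$ of $S$ survives. The set starts with $(2N+1)^d$ points and always contains the target, which gives the bound. ∎

## Appendix C: Proofs of Lower Bounds

### C.1 The Ideal Interaction

**Lemma C.1 (Product Posterior).** Conditional on $\mathcal F_t$, all signs and magnitudes are mutually independent. Each sign has its prior distribution, and each $u_j$ is uniform on its current interval $I_j$.

*Proof.* This holds at $t=0$. Given $\mathcal F_{t-1}$, the proposal, the block types and the selected centers are fixed. Each test compares one center's magnitude with a fixed threshold. Conditioning on the outcomes restricts these independent uniform variables to their new intervals and leaves all other variables unchanged. The direction $g_t$ is determined by $\mathcal F_{t-1}$ and these outcomes. ∎

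In particular, $z_j=\mathbb P(u_j<\theta_{t,j}\mid\mathcal F_{t-1})$. Ties with a threshold have probability zero, and we ignore them.

**Proof of Lemma 3.1.** Condition on $\mathcal F_{t-1}$ and omit the index $t$. Put $\sigma_j=\operatorname{sgn}(x_j-\theta_j)$. We first show that, in each case,
$$\mathbb P(\langle g,\sigma\rangle\le0)\le d^{-4}.\tag{4}$$

*Case 1.* Let $j$ be a selected coordinate, in block $c$. If $s_c=+1$ and $j$ does not overshoot, then $\sigma_j=+1$. Thus
$$\mathbb E[g_j\sigma_j]\ge(1+\beta)(1-z_j)-1=\beta-(1+\beta)z_j\ge\beta/2 .$$
The $n$ selected coordinates lie in different blocks, so the variables $g_j\sigma_j\in\{-1,+1\}$ are independent. Hoeffding's inequality bounds the probability in (4) by $\exp(-n\beta^2/8)\le d^{-4}$.

*Case 2.* A selected coordinate has $z_j>0$, and hence $\theta_j>1/2$. Therefore $\sigma_j=+1$ exactly when $s_c=+1$ and $j$ does not overshoot. Since $g_j=-1$,
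$$\mathbb E[g_j\sigma_j]=(1+\beta)z_j-\beta\ge\beta .$$
Hoeffding's inequality gives (4) as in Case 1.

*Case 3.* Consider a selected block $c$ with $m$ witnesses. Since the block is live and $k\ge6$, we have $m\ge k/2-1\ge k/3$. All its fresh coordinates have $z_j>0$, and hence $\theta_j>1/2$. The block's contribution to $\langle g,\sigma\rangle$ is as follows.

- If the center overshoots, $g$ vanishes on the block and the contribution is $0$.
- If the center does not overshoot and $s_c=-1$, every fresh coordinate has $\sigma_j=-1$. The contribution is $-m+m=0$.
- If the center does not overshoot and $s_c=+1$, let $b$ be the number of overshooting witnesses. The contribution is $m-(m-2b)=2b$.

The contribution is therefore never negative. By Lemma C.1, it is positive with probability at least
$$(1-2\beta)\cdot\frac{1+\beta}2\cdot\Big(1-(1-\beta/4)^{k/3}\Big)\ \ge\ \frac14\big(1-e^{-1/12}\big)\ \ge\ \frac1{52}.$$
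The $r$ blocks are independent. All their contributions vanish with probability at most $e^{-r/52}\le d^{-4}$, which proves (4).

The inner product is an integer, so (4) bounds the probability that condition (i) of Definition 3 fails.

For condition (ii), note that $g$ is supported on coordinates that were fresh at the start of the round. Given the signs, each such $x_j$ is uniform on an interval of length at least $w$. The probability that any of them lies within $\rho$ of $\theta_j$ is at most $d\cdot2\rho/w=2d^{-4}$. Adding the two failure probabilities completes the proof. ∎

**Proof of Lemma 3.2.** Let $I_j^t$ be the interval after round $t$, and define
$$\Phi_t=\sum_{j\le kD}\log\frac{1/2}{|I_j^t|}.$$
This potential starts at zero and never decreases. Each stale coordinate contributes more than $\Lambda$ to it.

A test at center $i$ multiplies $|I_i|$ by $z_i$ with conditional probability $z_i$, and by $1-z_i$ otherwise. Its expected contribution to the increase of $\Phi$ is
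$$z_i\log\frac1{z_i}+(1-z_i)\log\frac1{1-z_i}\ \le\ z_i\log\frac e{z_i}\ \le\ \frac2k\log\frac{ek}2\ \le\ \frac{2\log d}k .$$
Here we used $z_i<2/k$ and the fact that $z\log(e/z)$ is increasing on $(0,1]$. Each round has at most $r$ tests, so $\mathbb E\Phi_T\le2Tr\log d/k$. By Markov's inequality and (2),
$$\mathbb P\Big(\Phi_T\ge\frac{\Lambda kD}8\Big)\le\frac{16\,Tr\log d}{k\Lambda\cdot kD}\le\frac{32\,Tr\log d}{k\Lambda d}\le\frac1{10}.$$

Outside this event, fewer than $kD/8$ coordinates are ever stale. A block that is not live has more than $k/2$ stale coordinates, so more than $3D/4$ blocks are live in every round. One of the three types then contains more than $D/4\ge n\ge r$ blocks, and one of Cases 1–3 applies. ∎

**Proof of Proposition 3.3.** By Lemmas 3.1 and 3.2, statement (i) fails with probability at most
$$\frac1{10}+3Td^{-4}\le\frac1{10}+\frac3d .$$

For (ii), condition on the learner's seed and on all the magnitudes. This fixes the entire ideal interaction, including the output $\hat x$. The signs remain independent with their prior distributions.

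Write $\hat x^{(c)}$ and $u^{(c)}$ for the restrictions to block $c$. Then
$$\|\hat x^{(c)}-u^{(c)}\|_1+\|\hat x^{(c)}+u^{(c)}\|_1\ge2\|u^{(c)}\|_1\ge k .$$
So at least one value of $s_c$ gives error at least $k/2$ on this block. That value has probability at least $(1-\beta)/2\ge5/12$.

By Hoeffding's inequality, at least $D/4$ blocks have error at least $k/2$, except with probability $e^{-D/18}\le1/d$. The total error is then at least $kD/8\ge d/16$. The combined failure probability is at most $1/10+4/d\le1/5$. ∎

### C.2 From Directions to Legal Replies

**Proof of Theorem 3.4.** Take $k=k_{\max}$ and $\Lambda=\frac12\log(1/\gamma)$, which lies in $[1,d]$. Then
$$T=\Omega\Big(\frac{d^{4/3}\log(1/\gamma)}{\log^{7/3}d}\Big).$$
Set $\eta=\rho/k$. Since $\sqrt\gamma\le d^{-8}$ and $d\ge8$,
$$\eta=\frac{\sqrt\gamma}{2kd^5}\ge\frac{\sqrt\gamma}{2d^6}\ge4d\gamma .\tag{5}$$

Run Algorithm 1 on each proposal, and define the *ideal reply*
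$$y_t=\begin{cases}\theta_t+\eta g_t&\text{if }\|\theta_t\|_1<3d,\\[2pt] 0&\text{otherwise.}\end{cases}$$
A learner in the ideal interaction can compute this reply. Proposition 3.3 therefore applies to any learner that receives ideal replies.

We claim that the ideal reply is legal whenever $g_t$ is $\rho$-improving. If $\|\theta_t\|_1\ge3d$, then $\|x\|_1\le d\le\frac12\|\theta_t-x\|_1$, so the reply $0$ is legal. Otherwise $\|\theta_t-x\|_1\le4d$. By (3), $\eta|g_{t,j}|\le\rho\le|x_j-\theta_{t,j}|$ on the support of $g_t$. Equations (1) and (5) give
$$\|y_t-x\|_1\le\|\theta_t-x\|_1-\eta\le(1-\gamma)\|\theta_t-x\|_1 .$$

The actual teacher sends ideal replies until the first one that would be illegal. From that round on, it replies with $x$. All its replies are legal.

Couple the actual and ideal interactions by using the same target and the same learner's seed. On the event of Proposition 3.3, they coincide for $T$ rounds and the output has error at least $d/16>d/20$. A learner using at most $T$ rounds thus succeeds with probability at most $1/5$ over the random target and its seed. By averaging, the same holds for some fixed target and its teacher. ∎

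**Proof of Corollary 3.5.** For a $\gamma$-quasi-contraction with fixed point $x$, the triangle inequality gives $\|f(\theta)-\theta\|_1\ge\gamma\|\theta-x\|_1$. The algorithm's output must therefore be within $d/20$ of $x$.

Suppose the algorithm always makes at most $T$ evaluations, with $T$ as in the preceding proof. We may assume that it never repeats a query. Run it as a learner for at most $T$ rounds, clipping each reply to the cube before passing it on. Clipping preserves legality. By the preceding proof, there are a target $x$ and a legal transcript $(\theta_t,y_t)$ in the cube on which it does not output a point within $d/20$ of $x$.

We extend this transcript to a continuous map. Let $J=\{t:\theta_t\ne x\}$. Choose $\tau>0$ smaller than half of every distance between distinct points of $\{x\}\cup\{\theta_t:t\in J\}$. Define
$$\chi_t(\theta)=\max\Big\{0,\,1-\frac{\|\theta-\theta_t\|_1}\tau\Big\},\qquad f(\theta)=x+\sum_{t\in J}\chi_t(\theta)(y_t-x).$$
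At most one $\chi_t$ is nonzero at any point. Hence $f$ is a continuous self-map of the cube. It agrees with the transcript, since a legal reply to the proposal $x$ must be $x$.

Where every $\chi_t$ vanishes, $f(\theta)=x$. Where $\chi_t(\theta)>0$, the inequality $\tau\le\|\theta_t-x\|_1$ gives
$$\begin{aligned}\|f(\theta)-x\|_1&\le(1-\gamma)\,\chi_t(\theta)\,\|\theta_t-x\|_1\\&\le(1-\gamma)\big(\|\theta_t-x\|_1-\|\theta-\theta_t\|_1\big)\\&\le(1-\gamma)\|\theta-x\|_1 .\end{aligned}$$
Thus $f$ is a continuous $\gamma$-quasi-contraction on which the algorithm fails, a contradiction. ∎

**Proof of Theorem 4.1(b).** Take
$$k=\min\Big\{k_{\max},\ \Big\lfloor\sqrt{R/(70\log d)}\Big\rfloor\Big\},\qquad \Lambda=\tfrac12\log N .$$
The hypotheses give $k\ge6$ and $1\le\Lambda\le d$. The resulting $T$ has the order claimed in the theorem. By (3), every direction has $\ell_1$ length at most $R$. Also,
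$$N\rho=\frac{\sqrt N}{2d^5}\ge\frac d2\ge k+1 .$$

Draw $x$ as in Section 3, and let the grid target $\bar x$ be $Nx$ with each coordinate rounded to the nearest integer. On a grid proposal $v_t$, run Algorithm 1 with $\theta_t=v_t/N$. The ideal reply is $v_t+g_t$, clipped to the grid.

Suppose $g_t$ is $\rho$-improving for $x$. On its support, $|Nx_j-v_{t,j}|\ge k+1$. Hence $\bar x_j-v_{t,j}$ has the same sign as $Nx_j-v_{t,j}$ and has magnitude at least $k$. Equation (1), with $\eta=1$, gives
$$\|v_t+g_t-\bar x\|_1\le\|v_t-\bar x\|_1-1 .$$
In particular, $v_t\ne\bar x$. Clipping increases neither the distance to $\bar x$ nor the distance to $v_t$, so the ideal reply is allowed.

The actual teacher uses ideal replies until the first direction that is not $\rho$-improving. From then on it answers each incorrect proposal with a unit step towards $\bar x$. By Proposition 3.3(i), with probability at least $4/5$ none of the first $T$ proposals is the target. Averaging over the signs and magnitudes gives a fixed target and teacher with the same property. ∎
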